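\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\def\mA{{\bm A}}\def\mI{{\bm I}}\def\mG{{\bm\Gamma}}
\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}\def\vd{{\bm d}}
\def\ve{{\bm e}}\def\vr{{\bm r}}\def\vu{{\bm u}}\def\vw{{\bm w}}
\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vD{{\bm D}}\def\vU{{\bm U}}
\def\vmu{{\bm\mu}}\def\vxi{{\bm\xi}}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\eps{\varepsilon}\def\one{\mathbf 1}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\title{Weighted Randomized Kaczmarz Computes a Smoothed M-Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

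\begin{abstract}
Residual-weighted Kaczmarz methods, including quantile randomized Kaczmarz (QRK), avoid corrupted equations by rarely using rows with large residuals. When dense noise is also present, their iterates never settle. We determine which estimator they compute on tall, high-dimensional systems. For an arbitrary right-hand side and a matrix satisfying two deterministic conditions, the iterates form a Gaussian cloud whose center and radius follow an explicit differential equation. The center descends a Gaussian smoothing of the loss suggested by the weights, and the smoothing scale is the convergence horizon itself. For exponential weights of fixed bandwidth, the equation is exactly a time-changed gradient flow of an $L^2$ distance (L$_2$E) criterion, jointly in the coefficients and the scale. For random $m\times n$ matrices with $n\ll m\le n^2$ and independent errors, with no moment assumptions, we find the exact horizon and the exact asymptotic error of the averaged iterate. Under Gaussian noise its efficiency is at least $3\sqrt3/8\approx65\%$, however conservative the weights, and this constant is sharp. Median QRK attains $71\%$, while least trimmed squares, which uses the same weights, attains $7\%$.
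\end{abstract}

\section{Introduction}

The randomized Kaczmarz (RK) method solves a tall system $\mA\vx=\vb$ by projecting onto one random equation at a time. It converges linearly on consistent systems~\cite{SV}. On noisy systems it reaches only a neighborhood of the solution, whose radius is called the \emph{convergence horizon}~\cite{Needell}. A few large corruptions can make this horizon enormous, and QRK~\cite{HNRS} guards against them by skipping rows with large residuals.

Chen et al.~\cite{GWRK} recently placed QRK inside the family of generalized weighted randomized Kaczmarz (GWRK) methods, which sample each row with probability proportional to a function $f$ of its residual. They borrowed their exponential weights from L$_2$E regression. They leave open both the relationship between GWRK and robust M-estimation and the behavior of GWRK when dense noise accompanies the corruption.

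These two problems lead to one question: \emph{when its iterates cannot converge, what does a weighted Kaczmarz method estimate?} The expected update is a gradient step for the loss with derivative $rf(r)$, so the minimizer of that loss is the natural guess. We show that this guess is wrong. Kaczmarz steps do not shrink, and the resulting fluctuations change every residual by as much as the noise does. They smooth the loss at a scale that the method selects for itself. For exponential weights, the equations that result are those of a classical robust estimator of regression and scale.

We fix notation in Section~\ref{sec:notation}, list our results in Section~\ref{sec:contrib}, and discuss earlier work in Section~\ref{sec:related}.

\subsection{Notation}\label{sec:notation}

The rows $\va_i^\top$ of $\mA\in\R^{m\times n}$ are scaled so that $\|\va_i\|^2=n$. The residual is $\vr(\vx)=\mA\vx-\vb$, and $Q_\tau(\vy)$ is the $\lceil\tau m\rceil$th smallest entry of $\vy\in\R^m$. Angle brackets always denote an average over rows:
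\[
\av{y_i}=\frac1m\sum_{i=1}^m y_i,\qquad \|\vy\|_m=\av{y_i^2}^{1/2}.
\]
We write $G$ for an independent standard normal variable, $\phi_v$ for the density of $\mathcal N(0,v)$, and $\E_t$ for expectation given the first $t$ steps. Entrywise products and powers of matrices are marked by $\circ$. The constant $C$ may change from line to line and never depends on $m$ or $n$.

\subsection{Contributions}\label{sec:contrib}

\begin{enumerate}
\item \textbf{A limiting flow for arbitrary right-hand sides.} Theorem~\ref{thm:flow} describes $O(n)$ steps of GWRK by a differential equation for a center $\vmu$ and a variance $v$. The matrix is deterministic and $\vb$ may be adversarial. Discontinuous weights and quantile bandwidths are allowed, so QRK is included.

\item \textbf{An exact link to L$_2$E.} For exponential weights, the equilibria of the flow solve the minimum $\gamma$-divergence equations. With a fixed bandwidth, the flow is gradient descent on a partial L$_2$E criterion (Corollary~\ref{cor:exp}). Every narrow weighting function leads to the L$_2$E flow (Corollary~\ref{cor:narrow}).

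\item \textbf{Exact statistical error.} For independent errors, Theorem~\ref{thm:stat} identifies the horizon. It also shows that the averaged iterate has the linear expansion of the smoothed M-estimator, with a remainder smaller than the statistical error $\sqrt{n/m}$.

\item \textbf{A universal efficiency bound.} An M-estimator with increasingly conservative weights has Gaussian efficiency tending to zero. Averaged GWRK with the same weights never falls below $3\sqrt3/8$ (Corollary~\ref{cor:eff}).
\end{enumerate}

\subsection{Related Work}\label{sec:related}

\subsubsection{Randomized Kaczmarz and stochastic gradient methods}

Epperly, Goldshlager, and Webber~\cite{EGW} show that tail averages of RK converge to the least squares solution. There the expected update is linear, so fluctuations do not affect the mean. Classical averaging theory~\cite{PJ} uses vanishing steps, which remove the fluctuations.

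The idea that constant-step methods see a smoothed objective appears in~\cite{KLY}. Differential equation limits for stochastic gradient descent with fresh samples are developed in~\cite{SS,BGJ}, and the scalar function $F$ of Section~\ref{sec:stat} is of that type. Dynamical mean-field theory~\cite{DMFT} treats reused Gaussian data whose responses follow a planted model. Theorem~\ref{thm:flow} reuses the data but needs no model for the responses. Coupled flows for a Gaussian mean and covariance also occur in variational inference~\cite{Lambert}, where the Gaussian form is imposed.

\subsubsection{Quantile and weighted Kaczmarz methods}

Linear convergence of QRK under sparse corruption is proved in~\cite{HNRS,Stein}, and upper bounds on its horizon under additional noise in~\cite{JN,CHP}. Shvaiko and Rebrova~\cite{SR} study averaged quantile methods that go below this horizon. Chen et al.~\cite{GWRK} prove one-step bounds for general non-increasing weights. To our knowledge, the estimator computed by these methods, and its exact asymptotic error, have not been identified before.

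\subsubsection{Robust regression techniques}

An M-estimator with score $\psi$ solves $\sum_i\va_i\psi(r_i)=0$. For errors distributed as $c$, its classical variance factor is $\E\psi(c)^2/(\E\psi'(c))^2$~\cite{Huber}. Threshold weights correspond to least trimmed squares~\cite{Rous}. L$_2$E fits a normal density to the residuals in $L^2$~\cite{Scott01,ChiChi}, and \emph{partial} L$_2$E also fits the total mass of that density~\cite{Scott04}. Partial L$_2$E is the case $\gamma=1$ of the minimum $\gamma$-divergence estimators~\cite{Windham,FE}. These estimators are well known. Our contribution is that Kaczmarz projections produce them.

\section{A limiting flow for weighted Kaczmarz iterates}

A \emph{weighting rule} consists of a function $f$ and a bandwidth
\[
\theta(\vx)=\theta_0\,Q_\tau(|\vr(\vx)|)^\alpha,\qquad \theta_0>0,\quad 0<\tau<1,\quad 0\le\alpha\le1.
\]
We assume that $f:\R\to[0,1]$ is even, positive near $0$, non-increasing and left-continuous on $(0,\infty)$, and that $f(u)\le Ce^{-|u|}$. With $\theta_0=1$, QRK is the case $f=\one_{[-1,1]}$, $\alpha=1$. The exponential median and squared median rules of~\cite{GWRK} have $f(u)=e^{-u^2}$ with $\alpha=1/2$ and $\alpha=1$. A fixed bandwidth has $\alpha=0$.

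Algorithm~\ref{alg} implements GWRK by rejection sampling. Deleting the rejected steps gives exactly the method of~\cite{GWRK}. All our step counts and averages include the rejected steps.

\begin{algorithm}[H]
\caption{GWRK in rejection form}\label{alg}
\begin{algorithmic}
\State {\bf Inputs:} $\mA,\vb,\vx^{(0)}$, a weighting rule, number of steps $N$
\For{$t=0,\dots,N-1$}
\State Draw $j$ uniformly from $\{1,\dots,m\}$ and set $r=r_j(\vx^{(t)})$
\State Accept with probability $f(r/\theta(\vx^{(t)}))$, rejecting if $\theta(\vx^{(t)})=0$
\State Set $\vx^{(t+1)}=\vx^{(t)}-r\va_j/n$ if accepted, and $\vx^{(t+1)}=\vx^{(t)}$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\psi_\theta(r)=rf(r/\theta)$. Both $\psi_\theta(r)$ and $r\psi_\theta(r)$ have bounded variation. A step from $\vx$ has mean $\vD(\vx)/n$ and mean squared length $V(\vx)/n$, where
\[
\vD(\vx)=-\av{\va_i\psi_{\theta(\vx)}(r_i(\vx))},\qquad
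V(\vx)=\av{r_i(\vx)\psi_{\theta(\vx)}(r_i(\vx))}.
\]

For $K\ge1$ and $1/n\le\eps\le1$, we call $\mA$ \emph{$(K,\eps)$-regular} if
\begin{align}
\av{(|\va_i^\top\vu|-\lambda)_+^2}&\le Ke^{-\lambda^2/K}+\eps
&&\text{for all }\|\vu\|=1,\ \lambda\ge0,\label{R1}\\
\big\|\av{y_i(\va_i\va_i^\top-\mI)}\big\|_F^2&\le\eps n\|\vy\|_m^2
&&\text{for all }\vy\in\R^m.\label{R2}
\end{align}
Taking $\lambda=0$ gives $\|\mA\vu\|_m\le C\|\vu\|$ and $\|\av{y_i\va_i}\|\le C\|\vy\|_m$, which we use without comment. Normalized Gaussian matrices are regular with $\eps=O(n/m+1/n)$ (Lemma~\ref{lem:random}).

We now define the flow. Given $\vmu\in\R^n$ and $v>0$, let $\rho_i=r_i(\vmu)$ and $R_i=\rho_i+\sqrt v\,G$. Let $q$ solve $\av{\P(|R_i|\le q)}=\tau$, and set
\[
\bar\theta=\theta_0q^\alpha,\qquad
\omega=\av{\E R_i\psi_{\bar\theta}(R_i)},\qquad
\kappa=v^{-1/2}\av{\E G\psi_{\bar\theta}(R_i)}.
\]
The flow is
\begin{equation}\label{flow}
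\dot\vmu=-\av{\va_i\,\E\psi_{\bar\theta}(R_i)},\qquad
\dot v=\omega-2\kappa v=\av{\E f(R_i/\bar\theta)(\rho_i^2-vG^2)}.
\end{equation}

\begin{theorem}\label{thm:flow}
Fix a weighting rule, constants $K,L\ge1$ with $\tau+1/L<1$, and an integer $T\ge1$. There is a constant $C$, depending only on these, for which the following holds. Let $\mA$ be $(K,\eps)$-regular with $\eps\le1/C$. Let $\vb,\vmu_0,v_0$ satisfy
\[
Q_{\tau+1/L}(|\mA\vmu_0-\vb|)\le L,\qquad 1/L\le v_0\le L,
\]
and start Algorithm~\ref{alg} from $\vx^{(0)}\sim\mathcal N(\vmu_0,v_0\mI/n)$. Then~\eqref{flow} has a unique solution on $[0,T]$ starting at $(\vmu_0,v_0)$. On an enlarged probability space there are mean-zero vectors $\vw^{(t)}$ such that, for $0\le t\le t'\le Tn$,
\begin{gather}
\E\|\vx^{(t)}-\vmu(t/n)-\vw^{(t)}\|^2\le C\eps^{1/C},\label{track}\\
\big\|\E\vw^{(t)}\vw^{(t)\top}\big\|\le C/n,\qquad
\E\big(\|\vw^{(t)}\|^2-v(t/n)\big)^2\le C/n,\label{shell}\\
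\Big|\E\vw^{(t)\top}\vw^{(t')}-v(t/n)\exp\Big(-\int_{t/n}^{t'/n}\kappa\Big)\Big|\le C/n.\label{auto}
\end{gather}
In particular, suppose that $\|\vmu-\hat\vmu\|\le\delta$, $v\le v_1$ and $\kappa\ge\kappa_0>0$ on $[T-S,T]$, for an integer $1\le S\le T$. Then the average $\bar\vx$ of the iterates with $(T-S)n\le t\le Tn$ satisfies
\begin{equation}\label{tail}
\big(\E\|\bar\vx-\hat\vmu\|^2\big)^{1/2}\le\delta+\sqrt{\frac{2v_1}{\kappa_0S}}+C\eps^{1/C}.
\end{equation}
\end{theorem}

\begin{remark}
At an equilibrium $(\hat\vmu,\hat v)$ we have $\kappa=\omega/(2\hat v)>0$, so~\eqref{tail} applies when the flow approaches it. The vector $\hat\vmu$ solves the M-estimating equation
\[
\sum_i\va_i\bar\psi(r_i(\hat\vmu))=\bm0,\qquad
\bar\psi(r)=\E\psi_{\bar\theta}(r+\sqrt{\hat v}\,G),
\]
and $\dot v=0$ is an estimating equation for its scale. The iterates lie near the sphere of radius $\sqrt{\hat v}$ about $\hat\vmu$, and averaging recovers the center.
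\end{remark}

\begin{remark}
The hypothesis on $\vb$ only bounds one quantile of the initial residuals. The entries of $\vb$ may depend on $\mA$ in any way, and those beyond that quantile may be arbitrarily large. The random start ensures that the smoothing is already present at time zero.
\end{remark}

The proof rests on a central limit lemma. We call a mean-zero vector $\vxi$ \emph{diffusive with intensity $\omega\in[0,B]$} if
\begin{gather}
\|\E\vxi\vxi^\top\|+\big|\E\|\vxi\|^2-\omega/n\big|+\E\|\vxi\|^4\le B/n^2,\label{D1}\\
\big\|(\E X_i^2-\omega/n)_i\big\|_m+\big\|(\E X_i^3)_i\big\|_m+\big\|(\E X_i^4)_i\big\|_m\le B\eps/n,
\qquad X_i=\va_i^\top\vxi,\label{D2}
\end{gather}
for a constant $B$. One example is $\mathcal N(\bm0,\omega\mI/n^2)$. Multiplying by a bounded scalar preserves the property and multiplies the intensity by its square. Centered Kaczmarz steps are another example.

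\begin{lemma}\label{lem:step}
Let $\mA$ be $(K,\eps)$-regular, let $j$ be a uniform row index, and let $\zeta$ be a random scalar with $\E[\zeta^4\mid j]\le C$. Then $\vxi=\zeta\va_j/n-\E(\zeta\va_j/n)$ is diffusive with intensity $\E\zeta^2$.
\end{lemma}

\begin{proof}
The vector $\bm p=\E\zeta\va_j$ has bounded norm, $\|\av{\va_i\va_i^\top}\|\le C$, and $\|\va_j\|^2=n$. This gives~\eqref{D1}.

Let $\mG=\mA\mA^\top/n$ and $\bm M=\mG^{\circ2}-\one\one^\top/n$. Then $n^2\bm M$ is the Gram matrix of the $\va_i\va_i^\top-\mI$, so~\eqref{R2} says $\|\bm M\|\le\eps m/n$. Also $\|\mG\|+\|\mG^{\circ2}\|\le Cm/n$. By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm. Hence, for $k=1,2$,
\[
\|\mG^{\circ(k+2)}\|\le\|\mG^{\circ k}\circ\bm M\|+\|\mG^{\circ k}\|/n\le C\eps m/n.
\]
The vector of $k$th moments of $Y_i=\zeta\Gamma_{ij}$ is $\mG^{\circ k}\vy/m$, where $y_j=\E[\zeta^k\mid j]$ is bounded. Therefore~\eqref{D2} holds with $Y_i$ in place of $X_i$.

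It remains to subtract the means $\pi_i=\va_i^\top\bm p/n$. They are bounded and $\|\bm\pi\|_m\le C/n$. The adjoint form of~\eqref{R2}, applied to $\bm p\bm p^\top$, gives
$\|(\pi_i^2)_i\|_m\le C(1+\sqrt{\eps n})/n^2\le C\eps/n$. Now use
\[
\E X_i^2=\E Y_i^2-\pi_i^2,\qquad
\E X_i^3=\E Y_i^3-3\pi_i\E Y_i^2+2\pi_i^3,\qquad
\E X_i^4\le16\E Y_i^4.\qedhere
\]
\end{proof}

The next lemma uses Lindeberg's interpolation. Its last part is the key point: along a sum of diffusive steps, a nonlinear gradient equals its Gaussian smoothing plus a scalar restoring force.

\begin{lemma}\label{lem:cloud}
Let $\mA$ be $(K,\eps)$-regular. Let $\vw=\sum_{s=1}^N\vxi_s$ with $N\le Bn$, where each $\vxi_s$ is diffusive conditionally on the past, with a deterministic intensity $\omega_s$. Put $v=\sum_s\omega_s/n$. Then $\|\E\vw\vw^\top\|\le C/n$, $|\E\|\vw\|^2-v|\le C/n$, and $\E(\|\vw\|^2-v)^2\le C/n$.

If $g_1,\dots,g_m$ are deterministic functions whose first five derivatives are bounded by $1$, and $Z_i=g_i(\va_i^\top\vw)-\E g_i(\sqrt v\,G)$, then
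\begin{enumerate}
\item[(a)] $\|(\E Z_i)_i\|_m\le C\eps$;
\item[(b)] $\E\av{Z_i}^2\le C\eps$;
\item[(c)] $\E\big\|\av{\va_iZ_i}-\av{\E g_i'(\sqrt v\,G)}\,\vw\big\|^2\le C\eps$.
\end{enumerate}
Here $C$ depends only on $K$ and $B$.
\end{lemma}

\begin{proof}
Let $\vw_s$ and $v_s$ be the partial sums. By~\eqref{D1}, the covariances add up to at most $C\mI/n$, and the increments of $\|\vw_s\|^2-v_s$ have conditional mean $O(n^{-2})$ and second moment $O(n^{-2})$. This proves the first three claims.

Put $g_{i,s}(z)=\E g_i(z+\sqrt{v-v_s}\,G)$ and $Y_{i,s}=g_{i,s}(\va_i^\top\vw_s)$, so that $Z_i=Y_{i,N}-Y_{i,0}$. Write $z_i=\va_i^\top\vw_{s-1}$ and $X_i=\va_i^\top\vxi_s$. Taylor's theorem gives
\begin{align*}
\E_{s-1}Y_{i,s}&=g_{i,s}(z_i)+\tfrac12g_{i,s}''(z_i)\E_{s-1}X_i^2
+\tfrac16g_{i,s}'''(z_i)\E_{s-1}X_i^3+O(\E_{s-1}X_i^4),\\
Y_{i,s-1}&=g_{i,s}(z_i)+\tfrac12g_{i,s}''(z_i)\,\omega_s/n+O(n^{-2}).
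\end{align*}
By~\eqref{D2} we may therefore write
\[
Y_{i,s}-Y_{i,s-1}=g_{i,s}'(z_i)X_i+P_{i,s}+M_{i,s},
\]
where $\bm P_s$ is predictable with $\|\bm P_s\|_m\le C\eps/n$. The term $M_{i,s}$ is the conditionally centered version of a remainder bounded by $X_i^2/2$, so $\E\|\bm M_s\|_m^2\le C\eps/n$. Summing and taking expectations gives (a). By orthogonality, $\E\|\sum_s\bm M_s\|_m^2\le C\eps$, so for (b) and (c) only the linear terms remain.

For (b), the linear term is $\av{g_{i,s}'(z_i)\va_i}^\top\vxi_s$, a martingale difference of variance $O(n^{-2})$.

For (c), it is $\bm H_s\vxi_s$ with $\bm H_s=\av{g_{i,s}'(z_i)\va_i\va_i^\top}$. Let $h_s=\av{g_{i,s}'(z_i)}$ and $\bar h=\av{\E g_i'(\sqrt v\,G)}$. Condition~\eqref{R2} gives $\|\bm H_s-h_s\mI\|_F^2\le\eps n$. Apply (b) to the functions $g_{i,s}'$ and the first $s-1$ increments. The Gaussian mean there is $\bar h+O(1/n)$, so $\E(h_s-\bar h)^2\le C\eps$. Consequently
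\[
\E\Big\|\sum_s(\bm H_s-\bar h\mI)\vxi_s\Big\|^2
\le\frac B{n^2}\sum_s\E\|\bm H_s-\bar h\mI\|_F^2\le C\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Step 1: bounds on the flow.} By Chebyshev's inequality, for every $\vx$ at least a fraction $\tau+1/(2L)$ of the rows satisfy $|r_i(\vx)|\le C(1+\|\vx-\vmu_0\|)$. Since $|r|^kf(r/\theta)\le C_k\theta^k$, it follows that
\begin{equation}\label{crude}
\theta(\vx)^2+\|\vD(\vx)\|^2+V(\vx)\le C(1+\|\vx-\vmu_0\|^2).
\end{equation}
Likewise $q+\bar\theta\le C(1+\|\vmu-\vmu_0\|+\sqrt v)$. Along the flow,
$\|\dot\vmu\|\le C\bar\theta$ and $-v\le\dot v\le C(\bar\theta^2+v)$. By Gronwall's inequality, $\|\vmu-\vmu_0\|\le C$ and $1/C\le v\le C$ on $[0,T]$.

In such a region, the averaged law of the $R_i$ has density at most $C$, and its density is bounded below on each fixed bounded interval. Hence $q,\bar\theta,\omega\in[1/C,C]$, $|\kappa|\le C$, and $q$ is $C$-Lipschitz in $(\vmu,v)$. The Gaussian expectations in~\eqref{flow} are $C$-Lipschitz in $\rho_i$ and $v$. They are also $C$-Lipschitz in $\bar\theta$, because monotonicity of $f$ gives
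\[
\int|r|^k|f(r/\theta)-f(r/\theta')|\,dr=C_k|\theta^{k+1}-\theta'^{k+1}|.
\]
Thus the vector field is $C$-Lipschitz. The solution exists and is unique, and an Euler step of length $1/n$ has error $O(n^{-2})$.

\emph{Step 2: the coupling.} At step $t$, all quantities of the flow are evaluated at time $t/n$, and we often omit superscripts. Let $\vw^{(0)}=\vx^{(0)}-\vmu_0$. Given $\vw=\vw^{(t)}$, define
\begin{gather*}
\vy=\vmu+\vw,\qquad \vd=\vx-\vy,\\
\Delta=\sup_I\Big|\av{\one\{r_i(\vy)\in I\}-\P(R_i\in I)}\Big|,\qquad
\eta=\|\vd\|+\Delta+\sqrt\eps,
\end{gather*}
where $I$ ranges over intervals. Call the step \emph{good} if $\eta\le\eta_0$, for a small constant $\eta_0$. We claim that on a good step $\theta(\vx)\le C$ and
\begin{equation}\label{stable}
|V(\vx)-\omega|\le C\eta\sqrt{\log(1/\eta)},\qquad
\big\|\vD(\vx)+\av{\va_i\psi_{\bar\theta}(r_i(\vy))}\big\|\le C\eta\log(1/\eta).
\end{equation}

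Choose $\lambda=C\sqrt{\log(1/\eta)}$ with $Ke^{-\lambda^2/K}\le\eta^2$, and put $u=(\lambda+1)\eta$. By~\eqref{R1}, all but a fraction $2\eta^2$ of the rows satisfy $|r_i(\vx)-r_i(\vy)|\le u$. So the empirical distribution function of $|\vr(\vx)|$ at $z$ lies between
\[
\av{\P(|R_i|\le z-u)}-3\eta\quad\text{and}\quad\av{\P(|R_i|\le z+u)}+3\eta.
\]
The lower density bound now gives $|\theta(\vx)-\bar\theta|\le Cu$.

For $z>0$ and $k\in\{1,2\}$, consider
\[
\big|r_i(\vx)^k\one\{|r_i(\vx)|\le z\theta(\vx)\}-r_i(\vy)^k\one\{|r_i(\vy)|\le z\bar\theta\}\big|.
\]
This is always at most $C(1+z)^2$. It is at most $C(1+z)u$ unless the row is one of the exceptional rows above, or $|r_i(\vy)|$ is within $C(1+z)u$ of $z\bar\theta$. By the upper density bound and $\Delta\le u$, those rows form a fraction at most $C(1+z)u$. The average is thus at most $C(1+z)^3u$. Away from $0$, $f$ is a mixture of the functions $\one_{[-z,z]}$, and the mixing measure has an exponential tail. Integrating in $z$ gives
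\[
\av{\big|r_i(\vx)^kf(r_i(\vx)/\theta(\vx))-r_i(\vy)^kf(r_i(\vy)/\bar\theta)\big|}\le Cu.
\]
For $k=2$ this proves the first bound in~\eqref{stable}, since bounded variation gives $\av{r_i(\vy)\psi_{\bar\theta}(r_i(\vy))}=\omega+O(\Delta)$. For $k=1$, call the absolute differences $p_i$. They are bounded, so for every unit vector $\vu$,
\[
\av{p_i|\va_i^\top\vu|}\le\lambda\av{p_i}+C\av{(|\va_i^\top\vu|-\lambda)_+}\le C\lambda u+C\eta.
\]
This proves the second bound. We take $\eta_0$ small enough that $V(\vx)\ge\omega/2$ on good steps.

Let $\vxi=\vx^{(t+1)}-\vx^{(t)}-\vD(\vx^{(t)})/n$. On a good step put $\tilde\vxi=\sqrt{\omega/V(\vx)}\,\vxi$. Otherwise draw $\tilde\vxi\sim\mathcal N(\bm0,\omega\mI/n^2)$ independently. Define
\[
\vw^{(t+1)}=(1-\kappa/n)\vw^{(t)}+\tilde\vxi.
\]
By Lemma~\ref{lem:step}, $\tilde\vxi$ is conditionally diffusive with the deterministic intensity $\omega(t/n)$. The vector $\vw^{(0)}$ is a sum of $n$ Gaussian diffusive increments. Unrolling the recursion shows that Lemma~\ref{lem:cloud} applies to $\vw^{(t)}$. Its variance parameter obeys $\tilde v_{t+1}=(1-\kappa/n)^2\tilde v_t+\omega/n$, so $\tilde v_t=v(t/n)+O(1/n)$. This proves~\eqref{shell} and~\eqref{auto}.

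\emph{Step 3: nonsmooth test functions.} Let $\delta_1=\eps^{1/13}$. The indicator of a half-line lies between two smooth functions that agree with it outside a window of width $\delta_1$ and have five derivatives bounded by $C\delta_1^{-5}$. Apply Lemma~\ref{lem:cloud}(b) to these functions, for $O(1/\delta_1)$ half-lines that cut the averaged law of the $R_i$ into pieces of mass at most $\delta_1$. By monotonicity,
\[
\E\Delta^2\le C\delta_1^2+C\eps\delta_1^{-11}\le C\delta_1^2.
\]
Next let $g$ be a mollification of $\psi_{\bar\theta}$ at scale $\delta_1$. The difference $|g-\psi_{\bar\theta}|$ at $r$ is at most the variation of $\psi_{\bar\theta}$ on $[r-\delta_1,r+\delta_1]$. Its mean square over the $r_i(\vy)$ is therefore at most $C(\delta_1+\Delta)$. Replacing $\psi_{\bar\theta}$ by $g$ changes $\dot\vmu$ and $\kappa$ by $O(\delta_1)$. By Lemma~\ref{lem:cloud}(c), the vector $\bm z=\av{\va_i\psi_{\bar\theta}(r_i(\vy))}+\dot\vmu-\kappa\vw$ satisfies
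\[
\E\|\bm z\|^2\le C(\delta_1+\E\Delta+\eps\delta_1^{-10})\le C\delta_1.
\]

\emph{Step 4: closing the estimate.} We have $\vd^{(0)}=\bm0$ and
\[
\vd^{(t+1)}=\vd^{(t)}+\frac1n\big(\vD(\vx)-\dot\vmu+\kappa\vw\big)+(\vxi-\tilde\vxi)+O(n^{-2}).
\]
On a good step,~\eqref{stable} bounds the drift in parentheses by $C\eta\log(1/\eta)+\|\bm z\|$, and
\[
n\E_t\|\vxi-\tilde\vxi\|^2\le\big(\sqrt{V(\vx)}-\sqrt\omega\big)^2\le C\eta^2\log(1/\eta).
\]
On any other step,~\eqref{crude} bounds both the squared drift and $n\E_t\|\vxi-\tilde\vxi\|^2$ by
\[
C(1+\|\vd\|^2+\|\vw\|^2)\le C\eta^2+C\big|\|\vw\|^2-v\big|.
\]
Let $\Lambda(z)=z\log(e+1/z)$, which is increasing and concave. In both cases,
\[
\E_t\|\vd^{(t+1)}\|^2\le\|\vd^{(t)}\|^2+\frac Cn\Big(\Lambda(\eta^2)+\|\bm z\|^2+\big|\|\vw\|^2-v\big|+\frac1n\Big).
\]
By Step 3,~\eqref{shell} and Jensen's inequality, $\mathcal E_t=\E\|\vd^{(t)}\|^2+\delta_1$ satisfies $\mathcal E_{t+1}\le\mathcal E_t+C\Lambda(\mathcal E_t)/n$. While $\mathcal E_t\le1/e$, this gives
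\[
\log(1/\mathcal E_{t+1})\ge(1-C/n)\log(1/\mathcal E_t).
\]
For small $\eps$, induction yields $\mathcal E_t\le\delta_1^{\exp(-2CT)}$ for $t\le Tn$, which is~\eqref{track}. Finally,~\eqref{tail} follows by summing~\eqref{auto} over pairs of times and using the triangle inequality in $L^2$.
\end{proof}

We now check the hypothesis on the matrix for random rows.

\begin{lemma}\label{lem:random}
Let $\mA$ have $m\ge n$ independent rows, uniform on the sphere of radius $\sqrt n$. For absolute constants $K$ and $C$, conditions~\eqref{R1} and~\eqref{R2} hold with $\eps=C(n/m+1/n)$, with probability at least $1-Cme^{-n/C}$.
\end{lemma}

\begin{proof}
Obtain $\mA$ by rescaling the rows of a standard Gaussian matrix $\bm W$. With the stated probability, every scaling factor is at most $2$, so it suffices to prove~\eqref{R1} for $\bm W$. Put
\[
S_\lambda=\sup_{\|\vu\|=1}\|(|\bm W\vu|-\lambda)_+\|
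=\sup_{\|\vu\|=1,\ \|\vy\|\le1}\big(\vy^\top\bm W\vu-\lambda\|\vy\|_1\big).
\]
The Sudakov--Fernique inequality for processes with equal means~\cite{Vitale} lets us replace $\vy^\top\bm W\vu$ by $\vy^\top\bm g+\vu^\top\bm g'$, for independent standard Gaussian vectors $\bm g,\bm g'$. Since $\E(|G|-\lambda)_+^2\le e^{-\lambda^2/2}$, we get $\E S_\lambda\le\sqrt m\,e^{-\lambda^2/4}+\sqrt n$. By Gaussian concentration, $S_\lambda\le\E S_\lambda+\sqrt n$ except with probability $e^{-n/2}$. A union bound over the integers $0\le\lambda\le2\sqrt{\log m}+1$, and monotonicity in $\lambda$, give~\eqref{R1}.

For~\eqref{R2} we use the following consequence of~\cite{ALPT}. If $N\ge d$ independent vectors in $\R^d$ have norm at most $\sqrt d$ and uniformly subexponential unit marginals, then the matrix they form has norm at most $C\sqrt N$, with probability at least $1-2e^{-\sqrt d/C}$. The vectors $\va_i\va_i^\top-\mI$ qualify with $d=n^2$. Indeed, their marginals are traceless quadratic forms of Frobenius norm at most $1$. Such forms are subexponential for Gaussian vectors, and hence on the sphere by Jensen's inequality in the radius. Adding rows if $m<n^2$, we obtain the squared norm bound $C(m+n^2)$, which is~\eqref{R2}.
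\end{proof}

\subsection{Special Cases}

We now identify the flow for particular weights. For $h\ge0$ and $\sigma>0$, define
\[
J_h(\vmu,\sigma)=\sqrt\sigma\,\av{\phi_{\sigma^2+h/2}(r_i(\vmu))}.
\]
To interpret $J_h$, let $\hat P$ be the empirical law of the residuals convolved with $\mathcal N(0,h/2)$. The partial L$_2$E criterion for fitting $p\phi_{\sigma^2}$ to $\hat P$, minimized over the mass $p$, is
\[
\min_{p\ge0}\Big\{\int(p\phi_{\sigma^2})^2-2\int p\phi_{\sigma^2}\,d\hat P\Big\}=-2\sqrt\pi\,J_h(\vmu,\sigma)^2.
\]
So maximizing $J_0$ is partial L$_2$E regression~\cite{Scott04}, and $J_h$ is the same criterion for kernel-smoothed residuals.

\subsubsection{Exponential Weighting Functions}

\begin{corollary}[Exponential weights and L$_2$E]\label{cor:exp}
Let $f(u)=e^{-u^2}$, and put $h=\bar\theta^2/2$ and $\gamma=v/(v+h)\in(0,1)$.
\begin{enumerate}
\item[(a)] For any $\alpha$, the pair $(\vmu,v)$ is an equilibrium of~\eqref{flow} if and only if, with this $\gamma$ held fixed, it is a critical point of the Gaussian $\gamma$-divergence criterion
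\[
v^{-\gamma/(2+2\gamma)}\av{\exp(-\gamma r_i(\vmu)^2/(2v))}.
\]
\item[(b)] Let $\alpha=0$ and $\sigma^2=v+h/2$. Then~\eqref{flow} is
\begin{equation}\label{grad}
(\dot\vmu,\dot\sigma)=\sqrt{2\pi}\,h^{3/2}\sigma^{-1/2}\,\nabla J_h(\vmu,\sigma).
\end{equation}
If $J^0$ is the initial value of $J_h$, then $\int_0^\infty\|\nabla J_h\|^2\le h^{-7/4}/J^0$. If every $n$ rows of $\mA$ are linearly independent and $J^0>h^{-1/4}n/m$, the flow converges to a critical point of $J_h$.
\end{enumerate}
\end{corollary}

\begin{remark}
With a fixed bandwidth, Algorithm~\ref{alg} contains no scale estimate. It nevertheless optimizes the L$_2$E scale, through the radius of its own fluctuations. At an equilibrium the squared horizon is $\sigma^2-h/2$, the fitted variance with the kernel's contribution removed.
\end{remark}

\begin{proof}
Let $W_i=\exp(-\gamma\rho_i^2/(2v))$. Completing the square shows that $\E f(R_i/\bar\theta)=\sqrt{1-\gamma}\,W_i$. It also shows that weighting by $f(R_i/\bar\theta)$ turns the law of $\sqrt v\,G$ into $\mathcal N(-\gamma\rho_i,(1-\gamma)v)$. So~\eqref{flow} reads
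\[
\dot\vmu=-(1-\gamma)^{3/2}\av{W_i\rho_i\va_i},\qquad
\dot v=(1-\gamma)^{3/2}\av{W_i((1+\gamma)\rho_i^2-v)}.
\]
These are positive multiples of the two partial derivatives of the criterion in (a).

For (b), put $H=v+h=\sigma^2+h/2$, so that $2\sigma^2=(1+\gamma)H$. Differentiation gives
\[
\nabla_{\vmu}J_h=-\frac{\sqrt\sigma}{H}\av{\phi_H(\rho_i)\rho_i\va_i},\qquad
\partial_\sigma J_h=\frac{\sqrt\sigma}{2\sigma H}\av{\phi_H(\rho_i)((1+\gamma)\rho_i^2-v)}.
\]
Since $(1-\gamma)^{3/2}W_i=\sqrt{2\pi}\,h^{3/2}\phi_H(\rho_i)/H$ and $\dot v=2\sigma\dot\sigma$, we obtain~\eqref{grad}.

Each term $\sqrt\sigma\,\phi_H(\rho_i)$ is at most $\min(h^{-1/4},\sigma^{-1/2})$. As $J_h$ increases along the flow, $\sigma^{-1/2}\ge J^0$, and the integral bound follows. Suppose $\|\vmu\|\to\infty$ along a sequence of times, and pass to a subsequence on which its direction converges. All but at most $n-1$ residuals then diverge, so $\limsup J_h\le h^{-1/4}n/m<J^0$, a contradiction. The trajectory is therefore bounded, with $\sigma^2\ge h/2$. Bounded gradient trajectories of real analytic functions converge to a critical point by \L ojasiewicz's theorem; see~\cite{AMA}.
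\end{proof}

\subsubsection{Thresholded and Other Narrow Weighting Functions}

For threshold weights, the center descends the Gaussian smoothing of the trimmed loss $\min(r^2,\bar\theta^2)/2$. When the window is narrow, the shape of $f$ ceases to matter.

\begin{corollary}[Universality of L$_2$E]\label{cor:narrow}
For any weighting rule and $(K,\eps)$-regular $\mA$, let $\sigma=\sqrt v$ and $m_2=\int u^2f(u)\,du$. Then~\eqref{flow} is
\[
(\dot\vmu,\dot\sigma)=m_2\bar\theta^3\Big(\sigma^{-1/2}\nabla J_0(\vmu,\sigma)+O(\bar\theta^2/\sigma^4)\Big),
\]
with an implied constant depending only on $f$ and $K$. In particular, as $\tau\to0$, the vector field of QRK tends to that of partial L$_2$E after a change of time.
\end{corollary}

\begin{proof}
Expand $\phi_v(r-\rho)$ at $r=0$ and use that $f$ is even. Uniformly in $\rho$,
\begin{align*}
\int\psi_\theta(r)\phi_v(r-\rho)\,dr&=-m_2\theta^3\phi_v'(\rho)+O(\theta^5/\sigma^4),\\
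\partial_\rho\int\psi_\theta(r)\phi_v(r-\rho)\,dr&=-m_2\theta^3\phi_v''(\rho)+O(\theta^5/\sigma^5),\\
\int r\psi_\theta(r)\phi_v(r-\rho)\,dr&=m_2\theta^3\phi_v(\rho)+O(\theta^5/\sigma^3).
\end{align*}
The leading terms of $\dot\vmu$ and $\dot\sigma$ are thus $m_2\bar\theta^3$ times $\av{\va_i\phi_v'(\rho_i)}$ and $\sigma^{-1}\av{\phi_v(\rho_i)(\rho_i^2/v-1/2)}$. These are the components of $\sigma^{-1/2}\nabla J_0$.
\end{proof}

\section{Statistical Accuracy of the Averaged Iterate}\label{sec:stat}

Theorem~\ref{thm:flow} locates the average to within a small fraction of the horizon. For independent errors we can resolve it below the statistical error.

Let $\mA$ be as in Lemma~\ref{lem:random}, and let $\vb=\mA\vx^*+\vc$. The entries $c_i$ are independent copies of a fixed real random variable $c$, independent of $\mA$. They are drawn once and reused whenever their row is sampled. We assume neither symmetry nor moments, so $c$ can combine dense noise with sparse corruption of any law.

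For $v>0$ put $R=\sqrt v\,G-c$. Let $q(v)$ be the $\tau$-quantile of $|R|$, let $\theta_v=\theta_0q(v)^\alpha$, and define the continuous functions
\[
\omega(v)=\E R\psi_{\theta_v}(R),\qquad
\kappa(v)=v^{-1/2}\E G\psi_{\theta_v}(R),\qquad
F(v)=\omega(v)-2v\kappa(v).
\]
As in~\eqref{flow}, $F(v)=\E f(R/\theta_v)(c^2-vG^2)$. We say that $v_0$ is \emph{attracted to} $v_*$ if both lie in an interval $(v_-,v_+)$ with $v_->0$, such that $F>0$ on $[v_-,v_*)$ and $F<0$ on $(v_*,v_+]$. In that case we set
\[
\theta_*=\theta_{v_*},\qquad
\bar\psi(r)=\E\psi_{\theta_*}(r+\sqrt{v_*}\,G),\qquad
\kappa_*=\E\bar\psi'(c)=\frac{\omega(v_*)}{2v_*}>0.
\]

\begin{theorem}\label{thm:stat}
Let $n\to\infty$ with $m/n\to\infty$ and $m\le n^2$. Let $N/m\to\infty$, with $N$ bounded by a polynomial in $n$. Suppose $\|\vx^{(0)}-\vx^*\|^2=v_0$ is fixed and attracted to $v_*$. Then for every $\delta>0$ there is an $L$ such that, with probability tending to one,
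\begin{equation}\label{horizon}
\big|\|\vx^{(t)}-\vx^*\|^2-v_*\big|\le\delta\qquad\text{for all }Ln\le t\le N.
\end{equation}
Moreover, $\bar\vx=N^{-1}\sum_{t<N}\vx^{(t)}$ satisfies
\begin{equation}\label{bahadur}
\Big\|\bar\vx-\vx^*-\frac1{\kappa_*m}\sum_{i=1}^m\va_i\bar\psi(c_i)\Big\|=o_{\P}\Big(\sqrt{\frac nm}\Big),
\qquad
\frac mn\|\bar\vx-\vx^*\|^2\xrightarrow{\ \P\ }\frac{\E\bar\psi(c)^2}{(\E\bar\psi'(c))^2}.
\end{equation}
\end{theorem}

\begin{remark}
Formula~\eqref{bahadur} is the classical expansion of the M-estimator with score $\bar\psi$. This score is bounded and tends to zero at infinity. The averaged iterate therefore reaches the parametric rate even when $c$ has no mean, although every individual iterate stays at distance about $\sqrt{v_*}$.
\end{remark}

\begin{proof}
Write $\ve^{(t)}=\vx^{(t)}-\vx^*$ and $\varsigma=\sqrt{n/m}$. Since $1/n\le\varsigma^2$, Lemma~\ref{lem:random} lets us assume that $\mA$ is regular with $\eps=C\varsigma^2$.

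\emph{Step 1: uniform laws for the data.} Let $(\va,c)$ be a fresh row and error. For a set $S\subset\R^{n+1}$ and a function $g$, define
\[
\vU(S)=\av{\va_i\one_S(\va_i,c_i)}-\E\va\one_S(\va,c),\qquad
\vU_g(\ve)=\av{\va_ig(\va_i^\top\ve-c_i)}-\E\va g(\va^\top\ve-c).
\]
We use a standard bound~\cite{GK}. For a class of sets of VC dimension $O(n)$, each of probability at most $p$, the expected largest deviation between empirical and true probability is at most
\begin{equation}\label{VC}
C\varsigma\sqrt{p\log(e/p)}+C\varsigma^2\log(e/p).
\end{equation}
Let $\mathcal S_p$ consist of the half-spaces, and differences of two half-spaces, of probability at most $p$. For a unit vector $\vu$ write
\[
\va^\top\vu=\int_0^\infty\big(\one\{\va^\top\vu>z\}-\one\{\va^\top\vu<-z\}\big)\,dz.
\]
For $S\in\mathcal S_p$, the sets $S\cap\{\pm\va^\top\vu>z\}$ have probability at most $\min(p,e^{-z^2/2})$ and form a class of VC dimension $O(n)$. Integrate~\eqref{VC} over $z\le\lambda=C\sqrt{\log(m/n)}$. The range $z>\lambda$ contributes $O(\varsigma^2)$, by~\eqref{R1} and $(y-\lambda)_+\le(y-\lambda+1)_+^2$. Hence, for fixed $p$,
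\begin{equation}\label{modulus}
\E\Big[\one\{\mA\text{ regular}\}\sup_{S\in\mathcal S_p}\|\vU(S)\|\Big]\le(Cp^{1/5}+o(1))\,\varsigma.
\end{equation}

If $g$ has bounded variation and vanishes at $-\infty$, then $\vU_g(\ve)$ is an integral against $dg(z)$ of $\vU$ over the open or closed half-spaces $\{\va^\top\ve-c>z\}$. If $\|\ve\|^2\ge v_-$ and $\|\ve-\ve'\|+|z-z'|\le3\delta_1$, the corresponding half-spaces differ on a set of probability at most $C\sqrt{\delta_1}$. This follows from Chebyshev's inequality and the bounded density of $\va^\top\ve$.

Fix a failure probability $p_0>0$ and a tolerance $\eta>0$. By~\eqref{modulus}, Markov's inequality and $\psi_\theta(r)=\theta\psi_1(r/\theta)$, there are $B=B(p_0)$ and $0<\delta_1\le\eta$ with the following property. Let $g$ be an odd mollification of $\psi_{\theta_*}$ at scale $\delta_1$. With probability at least $1-p_0-o(1)$,
\begin{align}
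\|\vU_{\psi_\theta}(\ve)\|+\|\vU_g(\ve)\|&\le B\varsigma
&&\text{for all $\ve$ and all $\theta\le C$},\label{U1}\\
\|\vU_{\psi_\theta}(\ve)-\vU_g(\ve')\|&\le(\eta+o(1))\varsigma
&&\text{if }\|\ve\|^2\ge v_-,\ \|\ve-\ve'\|\le\delta_1,\ \theta=\theta_*+o(1).\label{U2}
\end{align}

By~\eqref{VC} with $p=1$, the empirical distribution function of the residuals is close to its expectation, uniformly in $\ve$. A coordinate of $\va$ has unit variance and converges to $G$ in total variation. By rotational symmetry, $\E\va\psi_\theta(\va^\top\ve-c)$ is a multiple of $\ve$. Thus, uniformly for $v=\|\ve\|^2\in[v_-,v_+]$ and $\vx=\vx^*+\ve$,
\begin{equation}\label{pop}
\begin{gathered}
\theta(\vx)=\theta_v+o(1),\qquad V(\vx)=\omega(v)+o(1),\\
\vD(\vx)=-k(\vx)\ve-\vU_{\psi_{\theta(\vx)}}(\ve),\qquad k(\vx)=\kappa(v)+o(1),
\end{gathered}
\end{equation}
where $k(\vx)$ is a scalar. We now condition on data satisfying~\eqref{U1}--\eqref{pop}. Constants may depend on $B$, but not on $\eta$ unless indicated.

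\emph{Step 2: the horizon.} Until $Y_t=\|\ve^{(t)}\|^2$ leaves $[v_-,v_+]$, its conditional mean increment is $(F(Y_t)+o(1))/n$. The increment itself is $(2\zeta\va_j^\top\ve+\zeta^2)/n$, where $\zeta\in\{0,-r_j\}$ has bounded moments of every order given $j$. Since $|\va_j^\top\ve|\le C\sqrt n$ and $\|\mA\ve\|_m\le C$, the increment has conditional $l$th absolute moment at most $C_ln^{-l/2-1}$ for each $l\ge2$.

By the martingale Rosenthal inequality~\cite{HH}, the maximum of the stopped martingale part over $n$ steps has $l$th moment $O(n^{-l/2})$. Take $l$ large. A union bound shows that, with probability tending to one, this martingale moves by at most $Cn^{-1/4}(1+s/n)$ over every stretch of $s$ steps before $N$.

Outside the $\delta/2$-neighborhood of $v_*$, the drift points toward $v_*$ and has size at least $1/(C_\delta n)$. It dominates the martingale, up to an additive $o(1)$. So $Y_t$ never exits $[v_-,v_+]$, reaches that neighborhood in $O_\delta(n)$ steps, and afterwards overshoots it by only $o(1)$. This proves~\eqref{horizon}.

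Let $t_0=\lceil\sqrt{mn}\rceil$. Choose $\delta_n\to0$ so slowly that $|Y_t-v_*|\le\delta_n$ on $[t_0,N]$ with probability tending to one. From the first $t\ge t_0$ at which this fails, replace the dynamics by
\[
\ve^{(t+1)}=(1-\kappa_*/n)\ve^{(t)}+\mathcal N(\bm0,\omega(v_*)\mI/n^2),
\]
first resetting $\ve^{(t_0)}$ to $\bm0$ if the failure is at $t_0$. This changes the process with probability $o(1)$. For all $t\ge t_0$ we now have
\begin{equation}\label{rec}
\ve^{(t+1)}=(1-k_t/n)\ve^{(t)}-\vU_t/n+\vxi_{t+1},
\end{equation}
where $k_t=\kappa_*+o(1)$ uniformly and $\|\vU_t\|\le B\varsigma$. By Lemma~\ref{lem:step}, there are adapted scalars $\lambda_t=1+o(1)$ such that $\lambda_t\vxi_{t+1}$ is conditionally diffusive with intensity $\omega(v_*)$. In particular $\E\|\ve^{(t)}\|^2\le C$.

\emph{Step 3: replacing $k_t$ by $\kappa_*$.} Let $\ell=\lceil\kappa_*^{-1}\log(m/n)\rceil$ and $t_1=t_0+\ell n$. Write $\operatorname{avg}$ for the average over $t_1\le t<N$. Since $t_1/N=o(\varsigma)$, Step 2 gives $\bar\vx-\vx^*=\operatorname{avg}\ve^{(t)}+o_{\P}(\varsigma)$.

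For adapted vectors $\bm X_t$ and $l\le\ell$,
\begin{equation}\label{mix}
\big\|\operatorname{avg}(\bm X_t-\E_{t-ln}\bm X_t)\big\|_{L^2}
\le C\sqrt{n/N}\sum_{j=0}^{l-1}\max_t\|\E_{t-jn}\bm X_t\|_{L^2}.
\end{equation}
Indeed, for fixed $j$ the differences $\E_{t-jn}\bm X_t-\E_{t-(j+1)n}\bm X_t$ are orthogonal at times at least $n$ apart.

For a unit vector $\vu$,~\eqref{rec} and~\eqref{D1} give
\[
\E_t(\vu^\top\ve^{(t+1)})^2\le(1-\kappa_*/n)(\vu^\top\ve^{(t)})^2+C\varsigma^2/n,
\]
where we used $1/n\le\varsigma^2$. Iterating,
\[
\big\|\E_{t-jn}\ve^{(t)}\ve^{(t)\top}\big\|\le e^{-\kappa_*j}\|\ve^{(t-jn)}\|^2+C\varsigma^2.
\]
Take $\bm X_t=(k_t-\kappa_*)\ve^{(t)}$. By Cauchy--Schwarz, $\|\E_{t-jn}\bm X_t\|_{L^2}\le o(1)(e^{-\kappa_*j/2}+\varsigma)$. Using this for $j=\ell$, and in~\eqref{mix} with $l=\ell$, we obtain
\begin{equation}\label{kt}
\big\|\operatorname{avg}(k_t-\kappa_*)\ve^{(t)}\big\|_{L^2}=o(\varsigma).
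\end{equation}

\emph{Step 4: averaging the empirical fluctuation.} Fix a large integer $l$ and set
\[
\vw^{(t)}=b_l\sum_{s=t-ln}^{t-1}(1-\kappa_*/n)^{t-1-s}\lambda_s\vxi_{s+1}.
\]
Here $b_l=(1-e^{-2\kappa_*l})^{-1/2}+o(1)$ is chosen so that the variance parameter in Lemma~\ref{lem:cloud} is exactly $v_*$. Unrolling~\eqref{rec} gives $\|\ve^{(t)}-\vw^{(t)}\|_{L^2}\le Ce^{-\kappa_*l}+o(1)$. Choose $l$ so that $\P(\|\ve^{(t)}-\vw^{(t)}\|>\delta_1)\le\eta+o(1)$. Then~\eqref{U1} and~\eqref{U2} give
\[
\E\|\vU_t-\vU_g(\vw^{(t)})\|\le(C\eta+o(1))\varsigma.
\]

We compute the conditional mean of $\vU_g(\vw^{(t)})$ given time $t-ln$. Let $\bar g(r)=\E g(r+\sqrt{v_*}\,G)$, an odd function. By Lemma~\ref{lem:cloud}(a), the empirical part has conditional mean
\[
-\av{\va_i\bar g(c_i)}+O_\eta(\varsigma^2).
\]
The population part is $k_g(\|\vw^{(t)}\|)\vw^{(t)}$, where
\[
k_g(s)=\E\Big[a^2\int_0^1g'(zsa-c)\,dz\Big]
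\]
and $a$ is one coordinate of $\va$. The function $k_g$ is $C_\eta$-Lipschitz. Since $\vw^{(t)}$ is conditionally centered, we may subtract $k_g(\sqrt{v_*})$ from the scalar factor. Cauchy--Schwarz and the first claims of Lemma~\ref{lem:cloud} then bound the conditional mean by $C_\eta/n=o(\varsigma)$.

Finally,~\eqref{mix} and~\eqref{U1} show that replacing $\vU_g(\vw^{(t)})$ by its conditional mean changes the average by $o(\varsigma)$. Altogether,
\begin{equation}\label{Uavg}
\E\big\|\operatorname{avg}\vU_t+\av{\va_i\bar g(c_i)}\big\|\le(C\eta+o(1))\varsigma.
\end{equation}

\emph{Step 5: conclusion.} Summing~\eqref{rec} gives
\[
\operatorname{avg}(k_t\ve^{(t)}+\vU_t)=\frac n{N-t_1}\Big(\ve^{(t_1)}-\ve^{(N)}+\sum_{t=t_1}^{N-1}\vxi_{t+1}\Big).
\]
The right side has $L^2$ norm $O(\sqrt{n/N})=o(\varsigma)$. By~\eqref{kt} and~\eqref{Uavg}, the expected distance from $\kappa_*\operatorname{avg}\ve^{(t)}$ to $\av{\va_i\bar g(c_i)}$ is at most $(C\eta+o(1))\varsigma$.

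Over the data, the rows are centered and independent of the errors, so
\[
\E\big\|\av{\va_i(\bar g-\bar\psi)(c_i)}\big\|^2=\varsigma^2\,\E(\bar g-\bar\psi)(c)^2\le C\eta^2\varsigma^2.
\]
Letting $\eta\to0$ and then $p_0\to0$ proves the first part of~\eqref{bahadur}. For the second, expand $\varsigma^{-2}\|\av{\va_i\bar\psi(c_i)}\|^2$. The diagonal terms sum to $\av{\bar\psi(c_i)^2}$, which converges to $\E\bar\psi(c)^2$. The remaining terms have mean zero and total variance $O(1/n)$.
\end{proof}

\subsection{Efficiency under Gaussian Noise}

For $c\sim\mathcal N(0,\sigma^2)$, least squares has variance factor $\sigma^2$. The \emph{efficiency} of a weighting rule is $\sigma^2$ divided by the limit in~\eqref{bahadur}.

\begin{corollary}[Universal efficiency bound]\label{cor:eff}
Let $c\sim\mathcal N(0,\sigma^2)$. For every weighting rule, every $v_0>0$ is attracted to $v_*=\sigma^2$, and the efficiency is at least $3\sqrt3/8$. For exponential weights it equals
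\[
\frac{(1+2\gamma)^{3/2}}{(1+\gamma)^3},\qquad \gamma=\frac{\sigma^2}{\sigma^2+\theta_*^2/2}.
\]
The lower bound is approached as $\theta_0\to0$.
\end{corollary}

\begin{remark}
Under Gaussian noise the weights have no effect on the horizon. Conservative weights slow the iteration, as observed in~\cite{GWRK}, but they increase the final squared error of the average by a factor of at most $1.54$ over least squares. Table~\ref{tab} compares this with using the same weights in an ordinary M-estimator.
\end{remark}

\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Weighting rule}&\textbf{M-estimator with score $\psi_\theta$}&\textbf{Averaged GWRK}\\
\midrule
Median threshold (QRK)&$0.07$&$0.71$\\
Exponential squared median&$0.20$&$0.76$\\
Vanishing bandwidth&$0$&$0.65$\\
\bottomrule
\end{tabular}
\caption{Gaussian efficiencies, evaluated from the variance formulas and rounded. In the middle column, the bandwidth is computed from the law of $|c|$.}\label{tab}
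\end{table}

\begin{proof}
We have $c^2-vG^2=-R(c+\sqrt v\,G)$. Conditioning on the Gaussian variable $R$ gives
\[
F(v)=\omega(v)\,\frac{\sigma^2-v}{\sigma^2+v},
\]
which proves the first claim.

Rescale so that $\sigma=1$, and absorb the bandwidth into $f$, so that $\psi(r)=rf(r)$. Let $R=G-c$ and $R'=G'-c$, with $G'$ an independent copy of $G$. Then $\E\bar\psi(c)^2=\E\psi(R)\psi(R')$, and given $R$ the law of $R'$ is $\mathcal N(R/2,3/2)$.

Let $\bm Z$ be standard Gaussian in $\R^3$, and let $\vu\in\R^3$ be a unit vector. For $y\ne0$, the length $\|y\vu+s\bm Z\|$ has density $(r/y)(\phi_{s^2}(r-y)-\phi_{s^2}(r+y))$ on $r>0$. Hence
\[
\E\psi(y+sG)=y\,\E f(\|y\vu+s\bm Z\|).
\]
Since $f$ is non-increasing, Anderson's inequality~\cite{Anderson} shows that the last expectation is largest at $y=0$. Comparing Gaussian densities on $\R^3$,
\[
\E f(\sqrt{3/2}\,\|\bm Z\|)\le(4/3)^{3/2}\,\E f(\sqrt2\,\|\bm Z\|).
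\]
Also $\E f(\sqrt2\,\|\bm Z\|)=\E G^2f(\sqrt2\,G)=\frac12\E R\psi(R)=\kappa_*$. As $R\psi(R)\ge0$, we conclude that
\[
\E\bar\psi(c)^2\le(4/3)^{3/2}\kappa_*\cdot\tfrac12\E R\psi(R)=(4/3)^{3/2}\kappa_*^2.
\]
For exponential weights, $\bar\psi(r)$ is proportional to $re^{-\gamma r^2/2}$. The stated formula follows from $\E G^2e^{-sG^2/2}=(1+s)^{-3/2}$, and it tends to $3\sqrt3/8$ as $\gamma\to1$.
\end{proof}

\section{Conclusions and Discussion}

Using residual weights as sampling probabilities gives a different estimator from using them in reweighted least squares. The projections create a Gaussian cloud, and its center solves an M-estimation problem smoothed at the radius of that cloud. For exponential weights of fixed bandwidth, the center and radius together ascend a partial L$_2$E criterion. The convergence horizon thus serves as a robust scale estimate. The smoothing it supplies is what keeps even very conservative rules statistically efficient.

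\subsection{Future Work}

For adversarial right-hand sides, Theorem~\ref{thm:flow} covers $O(n)$ steps, and its error exponent deteriorates with $T$. Corollary~\ref{cor:exp} gives a critical point, which need not be a global maximizer. It would be useful to have a version that is uniform in time, and to know which critical point is reached.

Theorem~\ref{thm:stat} assumes $m\le n^2$ so that the fluctuation of the iterate in any one direction is no larger than the statistical error. We expect this restriction to be removable. The inverse weights and the median absolute deviation bandwidths of~\cite{GWRK} are not covered here. Finally, relaxed or block steps would change the equation for $v$, and might allow the smoothing scale to be chosen freely.

\end{document}
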